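# Optimal Stability Bounds for Stationary β-Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case generalization gap of a uniformly stable algorithm is now known when the data are independent. For β-mixing data, the known stability bounds are polynomially slower, and they give no guarantee when the stability coefficient is of order $m^{-1/2}$, where $m$ is the sample size.

We prove matching upper and lower bounds for stationary β-mixing sequences. Stable algorithms retain their i.i.d. rate, with no logarithmic loss, over a class defined by a mixing rate if and only if that rate is summable. For every algebraic rate, we determine the worst-case gap up to constants, jointly in the sample size, stability coefficient, range of the cost and confidence level.

The bounds give the rate $m^{-1/2}$ for the excess risk of kernel regularization under algebraic mixing of exponent greater than one. We also show that no such theory exists for α-mixing, even at an exponential rate.

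## 1. Introduction

An algorithm is $\gamma$-stable if replacing one training point changes its cost at any test point by at most $\gamma$. Bousquet and Elisseeff (2002) derived exponential generalization bounds from this property. Feldman and Vondrák (2018, 2019) and Bousquet, Klochkov and Zhivotovskiy (2020) brought these within a factor $\log m$ of optimal. Nguyen-Cung and Nguyen (2026a,b) removed that factor, and they and Dewasurendra (2026) gave matching lower bounds. For i.i.d. data and costs in $[0,M]$, the worst gap at confidence $1-\delta$ has order $\min\{M,\ \gamma\log(1/\delta)+M\sqrt{\log(1/\delta)/m}\}$.

For time series, the usual substitute for independence is β-mixing (Yu, 1994; Vidyasagar, 2003). Mohri and Rostamizadeh (2008) gave the first stability bounds under this assumption. When $\beta(k)=k^{-r}$ and $\gamma=O(1/m)$, their rate is $m^{1/(2r+2)-1/4}$. When $\gamma=m^{-a}$, their bound converges only for $a>(3r+3)/(4r+2)$. This excludes $a=1/2$, the value at which regularization is typically used. Fu et al. (2023) obtained the rate $m^{-1/2}$, up to a logarithm, under the much stronger assumption of ψ-mixing. Other results concern dependency graphs (Zhang et al., 2019) and online algorithms (Agarwal and Duchi, 2013). To our knowledge, the optimal rate under β-mixing has remained open.

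We prove that the gap $\Phi$ of any $\gamma$-stable algorithm, on any stationary sequence, satisfies
$$\mathbb E|\Phi|\le C\Big(\gamma\tau_m+M\sqrt{\tau_m/m}\Big),\qquad \tau_m=1+\sum_{k=1}^m\beta(k).$$
Summability of the mixing rate is therefore sufficient for the i.i.d. rate, and we show that it is necessary. When $\beta(k)\le\beta_0k^{-r}$ with $r>1$, the worst gap at confidence $1-\delta$ has exact order
$$\min\Big\{M,\ \ \gamma\,\delta^{-1/r}+M\sqrt{\frac{\log(1/\delta)}m}+\frac{M}{(m^r\delta)^{1/(r+1)}}\Big\}.$$
We also find the exact order for every $r\le1$. The last two terms already occur for a fixed hypothesis. The first comes from a different effect: a β-mixing sample can occasionally be a codeword of an erasure code, which a stable algorithm can memorize.

Our upper bound starts from the dyadic decomposition of Bousquet, Klochkov and Zhivotovskiy (2020), which loses a factor $\log m$. The known ways of removing this factor use the product structure of the sample. We instead turn the sum over scales into martingales along a random branch of the dyadic tree.

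Section 2 gives the definitions and a coupling lemma. Section 3 proves the upper bounds and applies them to kernel algorithms. Section 4 proves the lower bounds.

## 2. Preliminaries

### 2.1 Mixing and Coupling

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary sequence in a standard Borel space $\mathcal Z$, with marginal law $\pi$. Write $P_I$ for the law of $Z_I=(Z_i)_{i\in I}$. All functions are measurable, and we enlarge the probability space when a coupling requires it.

For $k\ge1$, the coefficient $\beta(k)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws. It is nonincreasing in $k$. Set $\beta(0)=1$ and
$$t_s(n)=\sum_{k=0}^n\beta(k)^{1/s}.$$
This is nondecreasing in $s$ and $n$, and lies in $[1,2n]$ for $n\ge1$. The *depth* of a site in an interval $I$ is its distance to $I^c$.

**Lemma 1.** *Let $I$ be an interval of length at most $n$.*

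*(a) The joint law of $Z_{I^c}$ and the variables of depth at least $k$ in $I$ is within $3\beta(k)$ of the product of their laws.*

*(b) There is a sequence $Z^*$, equal to $Z$ outside $I$, such that $Z_I^*\sim P_I$ is independent of $Z_{I^c}$ and, for every $k\ge1$,*
$$\Pr[Z^*\ne Z\text{ at some site of depth at least }k]\le3\beta(k).$$
*The Hamming distance $T$ between $Z$ and $Z^*$ satisfies $\|\min(T,K)\|_s\le6t_s(\min(n,K))$ for all $s\ge1$ and all integers $K\ge1$.*

**Proof.** For (a), separate the left part of $I^c$ from the other variables, separate the right part from the middle, and then restore the joint law of the left and right parts. Each step costs at most $\beta(k)$.

By Goldstein (1979), two random sequences can be coupled so that, simultaneously for all $k$, the probability that their tails from index $k$ differ equals the total variation distance between those tails. List the variables by increasing depth, with $Z_{I^c}$ last. Apply this theorem to the true law and to $P_I\otimes P_{I^c}$, and use (a). Finally, $\min(T,K)$ is at most twice the number of $k\le\min(n,K)$ for which a change occurs at depth at least $k$. ∎

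We call the operation in (b) *decoupling $I$*. By iterating it and gluing the couplings, $j$ consecutive intervals of length at most $n$ can be made independent at a Hamming distance whose $L^s$ norm is at most $6j\,t_s(n)$.

We use the following inequality for martingale differences $d_1,\dots,d_j$ and $q\ge2$ (Burkholder, 1973, Theorem 21.1):
$$\mathbb E\Big|\sum_l d_l\Big|^q\le C_q\,\mathbb E\Big(\sum_l\mathbb E[d_l^2\mid\mathcal F_{l-1}]\Big)^{q/2}+C_q\sum_l\mathbb E|d_l|^q\le 2C_q\,j^{q/2-1}\sum_l\mathbb E|d_l|^q.\tag{1}$$

### 2.2 Learning Scenario

An algorithm maps the sample $S=(Z_1,\dots,Z_m)$ to a hypothesis $h_S$, whose cost at $z$ is $c(h_S,z)\in[0,M]$. It is *$\gamma$-stable* if $|c(h_x,z)-c(h_{x'},z)|\le\gamma$ for all $z$ and all samples $x,x'$ differing in one position. We assume $0<\gamma\le M$. The algorithm may use the order of the sample. Its generalization gap is
$$\Phi=R(h_S)-\frac1m\sum_{i=1}^mc(h_S,Z_i),\qquad R(h)=\int c(h,z)\,d\pi(z).$$
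One can also measure the risk at a future time, conditionally on the sample. Our bounds transfer to that scenario, since
$$\mathbb E\big|\mathbb E[c(h_S,Z_{m+k})\mid S]-R(h_S)\big|\le M\beta(k).$$

Let $\bar c(z)=\mathbb E\,c(h_S,z)$ and
$$\bar\Phi=\int\bar c\,d\pi-\frac1m\sum_{i=1}^m\bar c(Z_i).$$
Following Nguyen-Cung and Nguyen (2026b), we call $\bar\Phi$ the *sampling error* and $\Phi-\bar\Phi$ the *stability error*. The sampling error involves one fixed function, so most of the work concerns the stability error.

## 3. β-Mixing Generalization Bounds and Applications

We write the stability error as a sum of terms indexed by dyadic intervals. After proving some moment bounds, we show that the effect of dependence on these terms is summable over scales. We then show that the remaining contributions of the different scales share a bounded total variance. The main theorems follow in Section 3.4.

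Fix $p\ge1$ and a power of two $N$. The letters $n,n'$ denote powers of two not exceeding $N$, also as summation indices. Put
$$q=p+1,\qquad\tau=t_p(N),\qquad\nu=n/\tau,\qquad\sigma=\frac1{16p},\qquad\eta=\frac1{32p^2}.$$
Through Section 3.3, constants in $\lesssim$ depend only on $p$, and on $s$ when an $s$-th moment appears.

### 3.1 Moment Bounds

Define
$$U_s(n)=\sum_{n'\le n}\Big(\frac n{n'}\Big)^{1/s}t_s(n'),\qquad\varepsilon_n=\frac{t_{4p/3}(n)}n\big(\sqrt{\tau n}+U_{4p}(n)\big),\qquad\theta_n=\frac{t_2(n)}{\sqrt n}.$$

**Lemma 2.** *We have $t_{2p}(n)\lesssim\sqrt{\tau n}$ and*
$$\sum_n\theta_n^2\lesssim\tau,\qquad\sum_n\frac{t_{4p/3}(n)}{\sqrt n}\lesssim\sqrt\tau,\qquad\sum_n\varepsilon_n\lesssim\tau.$$
*If $p>1$, then $U_q(n)\lesssim\sqrt{\tau n}$. If also $n\ge\tau$, then $t_q(n)\lesssim\tau\nu^{1/q}$ and $U_q(n)\lesssim\tau\nu^{1/q}\log(2\nu)$.*

**Proof.** The averages $t_{sp}(j)/(j+1)$ are nonincreasing in $j$. Hardy's inequality therefore gives
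$$\sum_nn^{1-s}t_{sp}(n)^s\lesssim\tau\qquad(s>1).$$
The choice $s=2$ proves the first two claims. The choice $s=4/3$ shows that $(n^{-1/4}t_{4p/3}(n))_n$ has $\ell^{4/3}$ norm $\lesssim\tau^{3/4}$. In particular $t_{4p/3}(n)\lesssim\min(n,n^{1/4}\tau^{3/4})$, which gives the third claim.

The choice $s=4$ shows that $(n^{-3/4}t_{4p}(n))_n$ has $\ell^4$ norm $\lesssim\tau^{1/4}$. The same holds for $(n^{-3/4}U_{4p}(n))_n$, which is bounded by the convolution of that sequence with the geometric weights $(n'/n)^{1/2}$. Hölder's inequality and the third claim now give $\sum\varepsilon_n\lesssim\tau$.

Finally, Hölder's inequality and $t_q(n)\le2n$ give $t_q(n)\lesssim n^{1/q}\min(n,\tau)^{1-1/q}$. The remaining claims follow by summation, since $q>2$ when $p>1$. ∎

Lipschitz constants refer to the Hamming distance. Let $\rho_s(n)$ be the supremum of $\|a-\mathbb Ea\|_s$ over $1$-Lipschitz functions $a$ of $(Z_1,\dots,Z_n)$.

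**Lemma 3.** *Let $a$ be such a function.*

*(a) We have $\rho_2(n)\lesssim\sqrt{\tau n}$ and, for $s>2$, $\rho_s(n)\lesssim\sqrt{\tau n}+U_s(n)$. In particular $\rho_q(n)\lesssim\sqrt{\tau n}$. For functions of oscillation at most an integer $K$, these bounds hold with $\beta(k)$ replaced by $0$ for $k>K$.*

*(b) Making the two halves of the sequence independent changes $\operatorname{Var}a$ by $O(n\varepsilon_n)$.*

*(c) If $p>1$ and $n\ge\tau$, then for some $\omega=\omega(p)>0$,*
$$\mathbb E|a-\mathbb Ea|^q\lesssim(\tau n)^{q/2-1}\operatorname{Var}a+(\tau n)^{q/2}\nu^{-\omega}.$$

**Proof.** With independent halves, $a$ minus its mean is a sum of two martingale differences. Each is, conditionally, a centered $1$-Lipschitz function of one half. Apply the inequality
$$|x+y|^s\le|x|^s+|y|^s+C_s\big(|x||y|^{s-1}+|x|^{s-1}|y|\big)\tag{2}$$
and return to the true law by Lemma 1. This gives
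$$\rho_s(n)\le2^{1/s}\rho_s(n/2)+C\rho_2(n/2)+Ct_s(n).$$
Let $V=\max_n\rho_2(n)^2/n$. Since $2^{1/s}<\sqrt2$, iteration yields $\rho_s(n)\lesssim\sqrt{Vn}+U_s(n)$.

Let $X$ and $X^*$ be the centered values of $a$ before and after decoupling one half. Then
$$|\mathbb EX^2-\mathbb EX^{*2}|\le\|X-X^*\|_{4/3}\|X+X^*\|_4\lesssim t_{4p/3}(n)\big(\sqrt{Vn}+U_{4p}(n)\big).$$
Also $\mathbb EX^{*2}\le2\rho_2(n/2)^2$. Dividing by $n$ and summing with Lemma 2 gives $V\lesssim\sqrt{V\tau}+\tau$, so $V\lesssim\tau$. This proves (b) and the bounds in (a). For oscillation at most $K$, the coupling changes $a$ by at most $\min(T,K)$, and the same argument applies with the truncated coefficients.

For (c), cut the sequence into $j$ equal intervals, where $j$ is the largest power of two not exceeding $\nu^{(1/2-1/q)/2}$. Making them independent changes $a$ in $L^q$ by $\lesssim jt_q(n)\lesssim\sqrt{\tau n}/j$.

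Under the product law, each of the $j$ martingale differences has conditional $L^q$ norm $\lesssim\sqrt{\tau n/j}$. The sum of their conditional variances is therefore $\lesssim\tau n$, and its mean is $\lesssim\operatorname{Var}a+\tau n/j^2$. Inequality (1) bounds the centered $q$-th moment by a constant times
$$(\tau n)^{q/2-1}\big(\operatorname{Var}a+\tau n/j^2\big)+(\tau n)^{q/2}j^{1-q/2}.$$
Adding the coupling error proves (c). ∎

**Lemma 4.** *There is a measure $\mu$ on $\mathcal Z$, of mass at most $4\tau$, with the following property. Let $g$ be a bounded random function, independent of $Z$, with $\int g\,d\pi=0$. Let $\Sigma$ be the sum of $g(Z_i)$ over a subset of an interval of length $n$, and let $G=\sup_z\|g(z)\|_q$. Then*
$$\mathbb E[\Sigma^2\mid g]\le n\int g^2d\mu,\qquad\|\Sigma\|_q\lesssim\sqrt{\tau n}\,G.$$
*If $p>1$, then also*
$$\mathbb E|\Sigma|^q\lesssim\tau^{q/2-1}n^{q/2}\int\mathbb E|g|^qd\mu+U_q(n)^qG^q.$$

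**Proof.** The first bound follows the argument of Viennet (1997). Let $\psi_k$ be the variation of the signed measure $\operatorname{law}(Z_0,Z_k)-\pi\otimes\pi$. Its mass is at most $2\beta(k)$. Let $\mu$ be the sum of $\pi$ and both marginals of every $\psi_k$, $1\le k\le N$. Expand $\Sigma^2$ and use $2|g(z)g(z')|\le g(z)^2+g(z')^2$. This also proves the second bound when $p=1$.

For $p>1$, let $r_n$ be the largest possible value of $\|\Sigma\|_q$ at length $n$, and put $\|g\|_\mu=(\int g^2d\mu)^{1/2}$. Decouple one half of the interval, independently of $g$. This costs $\lesssim Gt_q(n)$. Applying (2) conditionally on $g$, and then Hölder's inequality, gives
$$r_n\le2^{1/q}r_{n/2}+C\sqrt n\,\big\|\|g\|_\mu\big\|_q+CGt_q(n).$$
Hence $r_n\lesssim\sqrt n\,\|\|g\|_\mu\|_q+GU_q(n)$. Since $\|g\|_\mu^q\lesssim\tau^{q/2-1}\int|g|^qd\mu$, the third bound follows. With Lemma 2, it implies the second. ∎

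### 3.2 Bound for a Single Block

Let $\bar m$ be the power of two in $[m,2m)$. We extend samples to length $\bar m$ and let the algorithm ignore the extra points. Every sum over test sites $i$ below is restricted to $i\le m$. Define
$$f(x,z)=\frac{R(h_x)-c(h_x,z)}{2\gamma}.$$
This function is $1$-Lipschitz in $x$, has $\pi$-mean zero in $z$, and has oscillation at most $M/\gamma$.

For an interval $u$, let $E_u$ integrate the coordinates $x_u$ against $P_u$, with all other arguments fixed. Put $\Delta_u=\mathrm{Id}-E_u$. Operators belonging to disjoint intervals commute. Dyadic intervals are obtained by repeatedly halving $[1,\bar m]$, and $u'$ denotes the sibling of $u$.

Fix a dyadic interval $I$ of length $N$, and set
$$X_I=\frac1N\sum_{i\in I}(f-E_If)(Z,Z_i).$$
For $I=[1,\bar m]$ we have $\Phi-\bar\Phi=2\gamma(\bar m/m)X_I$.

Let $w\subseteq I$ be dyadic, of length $n\ge4$. Choose a quarter $H$ of $w$, let $B$ be the half containing $H$, and define
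$$g_w=E_Bf-E_wf,\qquad D_w(x)=\sum_{i\in H}g_w(x,x_i).$$
Telescoping along the ancestors of each site gives, for every power of two $k\ge2$,
$$\Big|X_I-\frac1N\sum_{w\subseteq I,\ |w|>k}\ \sum_HD_w(Z)\Big|\le k.\tag{3}$$
We bound the four positions of $H$ separately, so one position is fixed from now on.

The function $g_w$ does not depend on $x_B$ and is $1$-Lipschitz in $x_{B'}$. By Lemma 1, $|E_{B'}g_w|=|(E_{B'}E_B-E_w)f|\le6t_1(n)$. Decoupling $B'$ therefore gives
$$\|g_w(Z,\zeta)\|_s\lesssim\rho_s(n/2)+t_s(n)\tag{4}$$
whenever $\zeta$ is a constant or one of the $Z_i$ with $i\in B$.

A *split law* is a law under which the coordinates outside $w$ have arbitrary fixed values and those inside have law $P_B\otimes P_{B'}$. Inequality (4) also holds under every split law.

For $n\ge\tau$, we define a bounded version of $D_w$ that ignores the boundary sites. Let $b=\lceil\tau\nu^{1/4}\rceil\le n$. The *core* of an interval consists of its sites of depth at least $b$. Let $x^\circ$ be $x$ with the non-core coordinates of $B'$ replaced by a fixed point of $\mathcal Z$. Put
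$$D_w^\circ(x)=\sum_{i\in\operatorname{core}(H)}g_w(x^\circ,x_i),$$
and let $D_w^\flat$ be $D_w^\circ$ clipped to $[-\tau n\nu^\sigma,\tau n\nu^\sigma]$. Inside $w$, it depends only on the cores of $H$ and $B'$.

**Lemma 5.** *Let $D_w'$ be the value of $D_w$ after decoupling $B$.*

*(a) We have $\|D_w'\|_q\lesssim\tau n$ and $\|D_w-D_w'\|_p\lesssim n\varepsilon_n$. Under a split law, $D_w$ is centered and $\|D_w\|_q\lesssim\tau n$.*

*(b) For $n\ge\tau$, the norm $\|D_w-D_w^\flat\|_p$ is $\lesssim\tau n\nu^{-2\eta}$ under a split law, and $\lesssim\tau n\nu^{-2\eta}+n\varepsilon_n$ under the true law.*

**Proof.** The $L^q$ bounds follow from (4) and Lemmas 2–4. The centering follows from $\int g_w(x,\cdot)\,d\pi=0$. Hölder's inequality gives
$$\|D_w-D_w'\|_p\le\sum_{i\in H}\Pr[Z_i\ne Z_i^*]^{3/(4p)}\big(\|g_w(Z,Z_i)\|_{4p}+\|g_w(Z,Z_i^*)\|_{4p}\big).\tag{5}$$
Since $Z_i^*$ is independent of $Z_{B^c}$, (4) controls both norms. Lemmas 1 and 3 complete the proof of (a).

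The difference $D_w-D_w^\circ$ has two parts. The first consists of at most $2b$ omitted terms, each of $L^q$ norm $\lesssim\sqrt{\tau n}$. The second sums, over the core of $H$, a centered function that is determined by $x_{B^c}$ and bounded by $2b$. Decoupling $B$ and using Lemma 4 bounds its norm by $Cb(t_q(n)+\sqrt{\tau n})$. Under either law, therefore,
$$\|D_w-D_w^\circ\|_q\lesssim b\sqrt{\tau n}\lesssim\tau n\nu^{-1/4}.$$
Taking $D_w'=D_w$ under a split law, we have in both cases
$$|D_w-D_w^\flat|\le2|D_w-D_w^\circ|+|D_w-D_w'|+(|D_w'|-\tau n\nu^\sigma)_+.$$
By (a), the last term has $L^p$ norm $\lesssim\tau n\nu^{-\sigma(q-p)/p}=\tau n\nu^{-2\eta}$. ∎

### 3.3 Bound on the Sum over Scales

For dyadic $w\subseteq u\subseteq I$, let $A_{w,u}$ be the product of the operators $E_{y'}$ over the dyadic intervals $y$ with $w\subseteq y\subsetneq u$. It integrates out every coordinate in $u\setminus w$.

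In the next two lemmas, $n\ge\max(4,\tau)$, $|u|=2^Jn$ and $2^J\le\nu^\sigma$. The set $W$ consists of dyadic subintervals of $u$ of length $n$. We consider two cases:

1. $L=\mathrm{Id}$ and $v=u$;
2. $L=\Delta_{u'}$ and $v=u\cup u'\subseteq I$.

**Lemma 6.** *There is a sequence $Z^*$, equal to $Z$ outside $v$, with the following properties. Its restrictions to the dyadic subintervals of $u$ of length $n/2$, and to $u'$ in case 2, have their stationary laws. They are mutually independent and independent of $Z_{v^c}$. Moreover,*
$$Y=\sum_{w\in W}LA_{w,u}D_w^\flat(Z)\qquad\text{and}\qquad Y^*=\sum_{w\in W}LA_{w,u}D_w(Z^*)$$
*satisfy $\|Y-Y^*\|_p\lesssim\tau|u|\nu^{-2\eta}$.*

**Proof.** The variable $Y$ depends only on $Z_{u^c}$ and $2|W|$ cores. Apply Lemma 1(a) to each core in turn, and take a maximal coupling conditionally on $Z_{u^c}$. This replaces $Z_u$ by a vector with the required product law, independent of $Z_{u^c}$. The cores are preserved except with probability at most $6|W|\beta(b)$.

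Since $\beta(b)\le\tau/b\le\nu^{-1/4}$, the resulting change in $Y$ has $L^p$ norm
$$\lesssim\tau|u|\nu^\sigma\nu^{(\sigma-1/4)/p}\le\tau|u|\nu^{-1/(8p)}.$$

Next replace each $D_w^\flat$ by $D_w$. The operators $L$ and $A_{w,u}$ act outside $w$, so Lemma 5(b) for split laws bounds the total change by $C\tau|u|\nu^{-2\eta}$.

In case 2, finally decouple $u'$. We generate its new values from $Z_{u^c}$ and fresh randomness, so that they are independent of the new values on $u$. For each $w$, the function summed over $H$ changes by a centered function that is bounded by $2T$ and independent of $Z_B^*$. Apply Lemma 4 conditionally. The total change has $L^p$ norm
$$\lesssim|W|\sqrt{\tau n}\,\|T\|_p\lesssim\tau|u|\nu^{-1/2}.$$
All three changes are within the claimed bound. ∎

For a dyadic interval $v$ with halves $u,u'$, define
$$Q_v=E_uE_{u'}(\Delta_u\Delta_{u'}f)^2.$$
This function of $(x_{v^c},z)$ measures the interaction between the two halves.

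**Lemma 7.** *In case 2, let $d^*=Y^*/|u|$ and*
$$\Xi=\int\Big(\frac{Q_v(Z,z)}{|v|}+(J+1)\sum_{j=0}^J\theta_{2^jn}^2\Big)d\mu(z).$$
*Then $\mathbb E[d^*\mid Z_{v^c}]=0$ and, for some $\omega=\omega(p)>0$,*
$$\mathbb E[d^{*2}\mid Z_{v^c}]\lesssim2^{-J}\Xi,\qquad\mathbb E|d^*|^q\lesssim2^{-Jq/2}\big(\tau^{q-2}\,\mathbb E\,\Xi+\tau^q\nu^{-\omega}\big).$$

**Proof.** We work conditionally on $Z_{v^c}$. Write $Y^*=\sum_wY_w$, where
$$Y_w=\sum_{i\in H}\phi_w(Z^*,Z_i^*),\qquad\phi_w=\Delta_{u'}A_{w,u}g_w.$$
Given $Z^*_{u'}$, the $Y_w$ are independent and centered.

Fix $z$ and $x_{u'}$. For dyadic $y\subseteq u$, let $a_y=A_{y,u}\Delta_{u'}f(\cdot,z)$, a $2$-Lipschitz function of $x_y$. If $y_1,y_2$ are the halves of $y$, then $a_{y_1}=E_{y_2}a_y$ and $a_{y_2}=E_{y_1}a_y$. The sum of their variances is at most the variance of $a_y$ under $P_{y_1}\otimes P_{y_2}$. By Lemma 1,
$$(\operatorname{Var}a_{y_1}+\operatorname{Var}a_{y_2})^{1/2}\le(\operatorname{Var}a_y)^{1/2}+Ct_2(|y|).$$
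Iterating with Minkowski's inequality gives
$$\Big(\sum_{y\subseteq u,\ |y|=n/2}\operatorname{Var}a_y\Big)^{1/2}\le(\operatorname{Var}a_u)^{1/2}+C\sqrt{|u|}\sum_{j=0}^J\theta_{2^jn}.$$
Now $\phi_w=a_{B'}-E_wa_w$, and its mean under $P_{B'}$ is $O(t_1(n))$. Also $E_{u'}\operatorname{Var}a_u=Q_v$. Squaring and integrating over $x_{u'}$ and $z$, we obtain
$$\sum_w\int\mathbb E\,\phi_w(Z^*,z)^2\,d\mu(z)\lesssim|u|\,\Xi.\tag{6}$$
Lemma 4 now gives the variance bound. When $p=1$, this is also the last claim.

For $p>1$, apply Lemma 3(c) to $\phi_w$ as a function of $x_{B'}$. Its mean is $O(\tau)=O(\sqrt{\tau n}\,\nu^{-1/2})$, and its $L^q$ norm is $O(\sqrt{\tau n})$. Insert these estimates in the last bound of Lemma 4, and bound $U_q(n)$ by Lemma 2. After decreasing $\omega$,
$$\mathbb E|Y_w|^q\lesssim(\tau n)^{q-2}\,n\int\mathbb E\,\phi_w^2\,d\mu+(\tau n)^q\nu^{-\omega}.$$
By (1), $\mathbb E|Y^*|^q\lesssim2^{J(q/2-1)}\sum_w\mathbb E|Y_w|^q$. Use (6), divide by $|u|^q$, and average over $Z_{v^c}$. ∎

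Choose a uniform site of $I$, independently of the process and of all couplings. Let $I=v_0\supset v_1\supset\cdots$ be the dyadic intervals containing it. The σ-algebras $\mathcal F_l$ generated by $(v_l,Z_{v_l^c})$ form a filtration. The next lemma shows that the total interaction along this branch does not grow with the number of scales.

**Lemma 8.** *For every $z$,*
$$\Big\|\sum_{l:\,|v_l|\ge2}\frac{Q_{v_l}(Z,z)}{|v_l|}\Big\|_p\lesssim\tau.$$

**Proof.** Let $V_v=E_v(\Delta_vf)^2$ and $e_l=V_{v_l}(Z,z)/|v_l|$. By Lemma 3, $0\le e_l\le C\tau$.

Suppose $v=v_l$ has length $n$ and halves $u,u'$. Under $P_u\otimes P_{u'}$, the function $f$ is the orthogonal sum of a constant, a function of each half, and $\Delta_u\Delta_{u'}f$. Its variance under that law is therefore $E_{u'}V_u+E_uV_{u'}-Q_v$. Lemma 3(b) gives
$$Q_v\le E_{u'}V_u+E_uV_{u'}-V_v+Cn\varepsilon_n.$$

The function $\sqrt{V_u}$ is $1$-Lipschitz and bounded by $C\sqrt{\tau n}$. Decoupling $u'$ thus shows that $E_{u'}V_u$ differs from $\mathbb E[V_u(Z,z)\mid Z_{v^c}]$ by at most $C\sqrt{\tau n}\,t_p(n)\lesssim n\varepsilon_n$ in $L^p$. The same holds with the halves exchanged. Writing $\alpha_l=Q_{v_l}(Z,z)/|v_l|$, we conclude that
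$$\alpha_l\le\mathbb E[e_{l+1}\mid\mathcal F_l]-e_l+\zeta_l,\qquad\zeta_l\ge0,\quad\|\zeta_l\|_p\lesssim\varepsilon_{|v_l|}.$$
Hence $\mathbb E[\sum_{j\ge l}\alpha_j\mid\mathcal F_l]\le\mathbb E[\Psi\mid\mathcal F_l]$, where $\Psi=C\tau+\sum_j\zeta_j$. By Lemma 2, $\|\Psi\|_p\lesssim\tau$.

We finish with an argument of Garsia (1973). Let $A_l=\sum_{j\le l}\alpha_j$, which is $\mathcal F_l$-measurable, and let $A$ be the full sum. With $A_{-1}^{p-1}$ read as $0$,
$$A^p\le p\sum_j\alpha_jA_j^{p-1}=p\sum_l\big(A_l^{p-1}-A_{l-1}^{p-1}\big)\sum_{j\ge l}\alpha_j.$$
Thus $\mathbb EA^p\le p\,\mathbb E[A^{p-1}\Psi]$, and Hölder's inequality gives $\|A\|_p\le p\|\Psi\|_p$. ∎

**Proposition 9.** *For every power of two $k\ge\max(2,\tau)$, we have $|X_I|\le k+|X'|+|X''|$, where*
$$\|X'\|_q\lesssim\tau,\qquad\|X''\|_p\lesssim\sum_{k<n\le N}\big(\varepsilon_n+\tau(n/\tau)^{-\eta}\big).$$
*In particular, $\|X_I\|_p\lesssim\tau$.*

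**Proof.** Start from (3) and replace each $D_w$ by $D_w^\flat$. By Lemma 5, the error can be included in $X''$.

For $|w|=n$, let $J_n$ be the largest integer with $2^{J_n}\le\min(\nu^\sigma,N/n)$. Let $u_J$ be the ancestor of $w$ of length $2^Jn$. Then
$$D_w^\flat=A_{w,u_{J_n}}D_w^\flat+\sum_{0\le J<J_n}\Delta_{u_J'}A_{w,u_J}D_w^\flat.\tag{7}$$
At each scale $n$ we will apply Lemma 6 to each of these $J_n+1\lesssim\nu^\eta$ families of terms. The resulting errors total $O(\tau\nu^{-\eta})$ in $L^p$, and we include them in $X''$.

*The first term of (7).* Group the intervals $w$ by their ancestor $u=u_{J_n}$, and apply case 1 of Lemma 6. Each $Y^*$ is a sum of $2^{J_n}$ conditionally independent centered terms. By Lemma 5(a) and (1),
$$\frac{\|Y^*\|_q}{|u|}\lesssim\tau2^{-J_n/2}\lesssim\tau\big(\nu^{-\sigma/2}+\sqrt{n/N}\big).$$
Averaging over $u$ and summing over $n$ gives $O(\tau)$. We include this part in $X'$.

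*The other terms.* Fix $J$ and an interval $u$, and consider the terms with $u_J=u$. If $J=0$, the single term does not depend on the quarter $B\setminus H$ of $u$, and we assign it to that quarter. If $J\ge1$, the terms with $w$ in one half of $u$ do not depend on the other half. We assign them to the first quarter of $u$ lying in that other half.

Let $Y_{u,y}$ be the sum of the terms assigned to the quarter $y$. It does not depend on $Z_y$. For each $l$ such that $n=2^{-J}|v_l|$ satisfies $n>k$ and $J<J_n$, put
$$d_l=\frac{Y_{v_l,v_{l+2}}}{|v_{l+2}|}.$$
This variable is $\mathcal F_{l+2}$-measurable. The random branch passes through $y$ with probability $|y|/N$. The contribution to $X_I$ of all terms with index $J$ is therefore exactly $\mathbb E[\sum_ld_l\mid Z]$.

Define $d_l^*$ in the same way from the variables $Y^*_{u,y}$ given by case 2 of Lemma 6, and set $\hat d_l=\mathbb E[d_l^*\mid\mathcal F_{l+2}]$. Then
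$$\|d_l-\hat d_l\|_p\le\|d_l-d_l^*\|_p\lesssim\tau\nu^{-2\eta},$$
which is the error already assigned to $X''$.

By Lemma 7, $\mathbb E[\hat d_l\mid\mathcal F_{l-1}]=0$. So the $\hat d_l$ are martingale differences along each residue class of $l$ modulo $3$. By Jensen's inequality they satisfy the moment bounds of Lemma 7, with $\Xi=\Xi_l$ evaluated at $v=v_{l-1}$. Lemmas 2 and 8, and the bound on the mass of $\mu$, give
$$\Big\|\sum_l\Xi_l\Big\|_p\lesssim(J+1)^2\tau^2.$$
Since $q/2\le p$ and $\sum_{n>k}\nu^{-\omega}\lesssim1$, inequality (1) yields
$$\Big\|\sum_l\hat d_l\Big\|_q\lesssim(J+1)2^{-J/2}\tau.$$
This is summable in $J$, so all the terms $\mathbb E[\sum_l\hat d_l\mid Z]$ can be included in $X'$.

For the last assertion, take $k$ of order $\tau$ and use Lemma 2. ∎

### 3.4 Generalization Bounds

**Theorem 10 (General Stability Bound).** *For every stationary sequence, every $\gamma$-stable algorithm and every $p\ge1$,*
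$$\|\Phi-\bar\Phi\|_p\le C_p\,\gamma\sum_{k=0}^m\beta(k)^{1/p}.$$
*In particular, with $\tau_m=\sum_{k=0}^m\beta(k)$ and a universal constant $C$,*
$$\mathbb E|\Phi|\le C\Big(\gamma\tau_m+M\sqrt{\tau_m/m}\Big).$$

**Proof.** Apply Proposition 9 with $N=\bar m$, and note that $t_p(\bar m)\le2t_p(m)$. Lemma 4 bounds the variance of $\bar\Phi$. ∎

For algebraic mixing of exponent $r$, define
$$\Gamma=\begin{cases}\gamma\,\delta^{-1/r},&r>1,\\[2pt] \gamma\,\delta^{-1}\log(2+\delta M/\gamma),&r=1,\\[2pt] \gamma^rM^{1-r}\delta^{-1},&r<1,\end{cases}\qquad\quad\Lambda=M\sqrt{\frac{L_m\log(1/\delta)}m}+\frac M{(m^r\delta)^{1/(r+1)}},$$
where $L_m=\log(2m)$ if $r=1$ and $L_m=1$ otherwise. In statements about algebraic mixing, constants depend only on $r$ and $\beta_0$.

**Theorem 11 (Stability Bound for Algebraic Mixing).** *Suppose $\beta(k)\le\beta_0k^{-r}$ for all $k\ge1$, where $r,\beta_0>0$. For every $\gamma$-stable algorithm and every $0<\delta\le1/16$, with probability at least $1-\delta$,*
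$$|\Phi-\bar\Phi|\lesssim\Gamma\qquad\text{and}\qquad|\bar\Phi|\lesssim\Lambda.$$

**Proof.** Write $X=X_{[1,\bar m]}$ and $K=\lceil M/\gamma\rceil$. Each estimate below may be required to fail with probability at most $\delta/4$, at the cost of a constant.

*Stability error, $r>1$.* Choose $p\in(1,r)$ so close to $r$ that $q\ge r$ and $s=r/p$ satisfies $s-1\le1/(32r^2)\le\eta$. Then $\tau=O(1)$, $t_{4p/3}(n)\lesssim n^{1-3s/4}$ and $U_{4p}(n)\lesssim n^{1-s/4}$. Hence $\varepsilon_n\lesssim n^{1-s}$.

Apply Proposition 9 with $k\asymp\delta^{-1/r}$. Markov's inequality gives
$$|X|\lesssim k+\delta^{-1/q}+\delta^{-1/p}k^{1-r/p}\lesssim\delta^{-1/r}.$$

*Stability error, $r<1$.* Take $p=1$. Since $f$ has oscillation at most $K$, inequality (4) holds with the truncated coefficients of Lemma 3(a). Thus
$$|g_w|\le\min(n,K),\qquad\sup_z\|g_w(Z,z)\|_2\lesssim G_n:=\min\big(K,\sqrt{nK^{1-r}}\big).$$
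The first bound and Lemma 1 give $\mathbb E|D_w-D_w'|\lesssim\min(n,K)\,n^{1-r}$.

To bound $D_w'$, cut $B$ into dyadic intervals of length $j\asymp n^{1/(1+r)}$. Make them independent by a coupling that is independent of $g_w$. The expected number of changed sites is $\lesssim nj^{-r}$. Lemma 4, with $N=j$, gives
$$\mathbb E|D_w'|\lesssim G_n\big(nj^{-r}+\sqrt{nj^{1-r}}\big)\lesssim G_n\,n^{1/(1+r)}.$$
Now (3), with $k=2$, yields
$$\mathbb E|X|\lesssim1+\sum_n\big(\min(n,K)\,n^{-r}+G_n\,n^{-r/(1+r)}\big)\lesssim K^{1-r}.$$
Indeed, the two summands decay geometrically away from $n=K$ and $n=K^{1+r}$, respectively. Markov's inequality finishes this case.

*Stability error, $r=1$.* Use Lemmas 3 and 4 with $p=1$ and $N=n$. The truncated form of (4) bounds the $L^4$ norms in (5) by $C(\sqrt{n\log n}+n^{1/4}\min(n,K)^{1/2})$. Since $t_{4/3}(n)\lesssim n^{1/4}$,
$$\frac{\|D_w'\|_2}n\lesssim\min\Big(\log n,\ K\sqrt{\frac{\log n}n}\Big),\qquad\frac{\mathbb E|D_w-D_w'|}n\lesssim\frac{\sqrt{\log n}}{n^{1/4}}+\sqrt{\frac{\min(n,K)}n}.\tag{8}$$
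If $\delta<K^{-1/2}$, use (3) with $k\asymp1/\delta$. By (8) and Markov's inequality,
$$|X|\lesssim\delta^{-1}+\delta^{-1/2}\log^2(2K)+\delta^{-1}\log(2+\delta K)\lesssim\delta^{-1}\log(2+\delta K).$$

If $\delta\ge K^{-1/2}$, take $k\asymp K^2$. By (8), the scales above $k$ contribute $O(\log 2K)$ in $L^1$. The rest of $X$ is the average of $X_I$ over the dyadic intervals of length $\min(k,\bar m)$. By Proposition 9, it too is $O(\log2K)$ in $L^1$. Apply Markov's inequality and $\log(2K)\lesssim\log(2+\delta K)$.

*Sampling error.* This is a standard blocking argument; see Rio (2017) for related inequalities. Write $\bar\Phi=(M/m)\sum_ig(Z_i)$, with $g$ centered and $|g|\le1$. For $1\le x\le m$, cut the sample into blocks of dyadic length $j\in(x/2,x]$, the last possibly shorter. The odd blocks can be made independent except with probability $\lesssim(m/j)\beta(j)\lesssim mx^{-r-1}$. So can the even blocks.

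Each block sum has variance $\lesssim jt_1(j)$. For $r<1$, Chebyshev's inequality gives the tail bound $Cmx^{-r-1}$ at level $x$.

For $r\ge1$, we use the Fuk–Nagaev inequality (Nagaev, 1979). For independent centered variables $\xi_i$ and $s\ge2$, it states that
$$\Pr\Big[\Big|\sum\xi_i\Big|>x\Big]\le C_sx^{-s}\sum\mathbb E|\xi_i|^s+2\exp\Big(-\frac{c_sx^2}{\sum\mathbb E\xi_i^2}\Big).$$
Take $s=2r$ if $r>1$, and $s=4$ if $r=1$. By Lemma 3 with $p=1$, each block sum has $s$-th moment $\lesssim j^{s-r}$. In all cases, therefore,
$$\Pr\Big[\Big|\sum_ig(Z_i)\Big|>2x\Big]\lesssim mx^{-r-1}+\exp\Big(-\frac{cx^2}{mL_m}\Big).$$
For $x>m$ the probability is zero. Taking $x$ to be a large multiple of $m\Lambda/M$ completes the proof. ∎

### 3.5 Application to Kernel Regularization

Let $\mathcal H$ be the unit ball of a separable reproducing kernel Hilbert space. Suppose that $h\mapsto c(h,z)$ is convex and $L_0$-Lipschitz on $\mathcal H$, with values in $[0,M]$. With a bounded kernel and bounded labels, this covers the hinge, ε-insensitive and squared costs. Let $h_S$ minimize $\frac1m\sum_ic(h,Z_i)+\lambda\|h\|^2$ over $\mathcal H$. Strong convexity makes this algorithm $L_0^2/(\lambda m)$-stable (Bousquet and Elisseeff, 2002).

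**Corollary 12.** *Suppose $\beta(k)\le\beta_0k^{-r}$ with $r>1$. Let $0<\delta\le1/16$ and $\lambda=L_0\delta^{-1/(2r)}m^{-1/2}$. With probability at least $1-\delta$,*
$$R(h_S)-\min_{h\in\mathcal H}R(h)\lesssim\frac{(L_0+M)\,\delta^{-1/(2r)}}{\sqrt m}.$$

**Proof.** Let $h^*$ minimize $R$. The excess risk is at most $\lambda+|\Phi|$ plus the absolute gap of the fixed hypothesis $h^*$. By Theorem 11, it is $\lesssim\lambda+L_0^2\delta^{-1/r}/(\lambda m)+\Lambda$. It is also at most $M$, and $\min(M,\Lambda)\lesssim M\delta^{-1/(2r)}m^{-1/2}$. ∎

### 3.6 Discussion

At fixed confidence and for $r>1$, Theorem 11 gives the rate $\gamma+M/\sqrt m$. For $\gamma=O(1/m)$, this replaces the rate $m^{1/(2r+2)-1/4}$ of Mohri and Rostamizadeh (2008) by $m^{-1/2}$. The same rate persists up to $\gamma\asymp m^{-1/2}$, as Corollary 12 requires. For every $r>0$ and fixed $M$, the gap tends to zero in probability whenever $\gamma\to0$ and $m\to\infty$.

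## 4. Lower Bounds

One algorithm gives all our lower bounds on the stability error. Let $\mathcal Z$ be a countable product of copies of $[0,1)$, and let $\pi$ be the product of uniform laws.

Let $\kappa(S,z)$ be the least number of points that must be deleted from $S$ so that no coordinate of $z$ is a rational linear combination of $1$ and the coordinates of the remaining points. If $z$ has a rational coordinate, set $\kappa(S,z)=m$. Define the algorithm by its cost,
$$c(h_S,z)=M-\min\{M,\gamma\,\kappa(S,z)\}.\tag{9}$$
Replacing one point changes $\kappa$ by at most one, so the algorithm is $\gamma$-stable. It is also symmetric in the sample.

The rational span of countably many numbers is countable. Hence $\kappa(S,z)=0$ for $\pi$-almost every $z$. For any process with marginal $\pi$, it follows that $\bar\Phi=0$ almost surely and
$$\Phi\ge\frac\gamma m\sum_{0\le k<\lfloor M/\gamma\rfloor}\#\{i\le m:\kappa(S,Z_i)>k\}.\tag{10}$$
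The count for $k=0$ is always $m$.

To make the other counts large, we use polynomial codes, as in Shamir's (1979) secret sharing. For $\ell>k$, an *$(\ell,k)$-codeword* is the vector
$$\Big(\sum_{i=0}^{\ell-k-1}j^i\xi_i\bmod1\Big)_{0\le j<\ell},$$
where the $\xi_i$ are independent and uniform on $[0,1)$. Any $\ell-k$ rows of the coefficient matrix form a nonsingular integer matrix. So any $\ell-k$ entries are independent and uniform, and every entry is a rational combination of those entries and $1$.

Index the coordinates of $\mathcal Z$ by pairs $(k,j)$ with $k\ge1$ and $j\ge0$. Give each starting time $s\in\mathbb Z$ an i.i.d. nonincreasing sequence of lengths $(\ell_{s,k})_{k\ge1}$, where $\ell_{s,k}$ is either $0$ or greater than $k$. Conditionally on the lengths, fill each vector $(Z_{s+j}[k,j])_{0\le j<\ell_{s,k}}$ with an independent $(\ell_{s,k},k)$-codeword. Fill all remaining coordinates with independent uniform variables.

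**Lemma 13.** *This process is stationary with marginal $\pi$, and $\beta(k)\le2\,\mathbb E\,\ell_{0,k}$. If $i\in[s,s+\ell_{s,k})\subseteq[1,m]$, then $\kappa(S,Z_i)>k$.*

**Proof.** Stationarity and the marginal law follow from the construction. The arrays belonging to different starting times are independent, so $\beta(k)$ is at most the sum of their contributions. An array with $s>0$ has no coordinates in the past and contributes nothing.

Fix $s\le0$, and condition on lengths with $s+\ell_{s,k}\le k$. The codewords of index at least $k$ end before time $k$. A codeword of index $k'<k$ either ends before time $k$ or has $k-1\ge k'$ unobserved entries at times $1,\dots,k-1$. In the latter case its observed entries are independent and uniform.

Under this conditioning, the part of the array from time $k$ onward is thus uniform and independent of its past. The array therefore contributes at most $2\Pr[\ell_{s,k}>k-s]$. Summing over $s\le0$ gives the bound on $\beta(k)$.

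Finally, deleting at most $k$ sample points leaves either $Z_i$ itself or at least $\ell_{s,k}-k$ other entries of its codeword. In both cases a coordinate of $Z_i$ remains in the rational span. ∎

**Theorem 14 (Characterization of the i.i.d. Rate).** *Let $1=\bar\beta(0)\ge\bar\beta(1)\ge\cdots\ge0$. For all $m$ and $0<\gamma\le M$, there is a stationary sequence with $\beta\le\bar\beta$ on which algorithm (9) satisfies*
$$\mathbb E\,\Phi\ge c\,\gamma\sum_{0\le k\le\min(m,M/\gamma)}\bar\beta(k),$$
*where $c>0$ is universal. Consequently, a bound $\mathbb E|\Phi|\le C(\gamma+M/\sqrt m)$ holds uniformly over $m,\gamma,M$, all $\gamma$-stable algorithms and all stationary sequences with $\beta\le\bar\beta$ if and only if $\sum_k\bar\beta(k)<\infty$.*

**Proof.** The case $m=1$ follows from (10) with i.i.d. data. Otherwise let $\ell=\lfloor m/2\rfloor$, and give each start $s$ an independent uniform variable $\chi_s$. Set $\ell_{s,k}=\ell$ if $k<\ell$ and $\chi_s\le\bar\beta(k)/(2\ell)$, and $\ell_{s,k}=0$ otherwise. Lemma 13 gives $\beta\le\bar\beta$.

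Let $n_i\le\ell$ be the number of intervals of length $\ell$ in $[1,m]$ that contain $i$. Then $\sum_in_i\ge\ell m/2$. For $1\le k<\ell$,
$$\Pr[\kappa(S,Z_i)>k]\ge1-\Big(1-\frac{\bar\beta(k)}{2\ell}\Big)^{n_i}\ge\frac{n_i\bar\beta(k)}{4\ell}.$$
Inequality (10) and the monotonicity of $\bar\beta$ give the lower bound.

Taking $M=1$ and $\gamma=m^{-1/2}$ shows that summability is necessary. Theorem 10 shows that it is sufficient. ∎

**Theorem 15 (Exact Order under Algebraic Mixing).** *Let $r,\beta_0>0$, $m\ge1$, $0<\gamma\le M$ and $0<\delta\le1/16$. Let $\Phi^*$ be the least number such that $\Pr[|\Phi|>\Phi^*]\le\delta$ for all $\gamma$-stable algorithms with costs in $[0,M]$ and all stationary sequences with $\beta(k)\le\beta_0k^{-r}$. Then*
$$\Phi^*\asymp\min\{M,\ \Gamma+\Lambda\},$$
*with constants depending only on $r$ and $\beta_0$.*

**Proof.** Theorem 11 gives the upper bound. For the lower bound it suffices to obtain each term separately. Put $k_\delta=(m/\delta)^{1/(r+1)}$, so that the second term of $\Lambda$ is $Mk_\delta/m$.

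Declare each starting time *active* independently with probability $\lambda=8\delta/m$. Let $\mathcal E$ be the event that some start in $[1,\lceil m/2\rceil]$ is active. Then $\Pr[\mathcal E]\ge1-e^{-4\delta}>\delta$.

*The first term of $\Lambda$.* A fixed hypothesis on independent fair bits gives $\Phi^*\gtrsim M\min\{1,\sqrt{\log(1/\delta)/m}\}$, by the standard lower bound for binomial tails. We obtain the additional factor for $r=1$ below.

*The second term of $\Lambda$.* Let $\ell=\lfloor c\min(m,k_\delta)\rfloor$, with $c\le1/2$ small. If $\ell=0$, the preceding bound suffices. Otherwise let $Z_t$ indicate that $(t-\ell,t]$ contains an active start, and use the fixed cost $MZ_t$.

Here $\beta(k)=0$ for $k\ge\ell$, and $\beta(k)\le2\lambda\ell\le\beta_0\ell^{-r}$ for $k<\ell$. Also $\mathbb EZ_t\le\lambda\ell\le\ell/(2m)$. On $\mathcal E$, the sample mean is at least $\ell/m$. Thus
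$$\Phi^*\gtrsim M\min(1,k_\delta/m).\tag{11}$$

*The factor $L_m$ for $r=1$.* By the preceding bounds, we may assume that $m$ is large and $\delta\ge(\log m)^{-2}$. Give each start $s$ an independent fair sign and an independent length $\ell_s\ge1$. Take $\Pr[\ell_s>j]=cj^{-2}$ for $1\le j<m^{1/8}$, and $0$ for larger $j$. Let $Z_t$ be the sign of the earliest start $s$ with $s\le t<s+\ell_s$, and use the cost $M(1+Z_t)/2$. For small $c$,
$$\beta(k)\le2\sum_{j\ge k}\Pr[\ell_0>j]\le\beta_0/k.$$

Let $a_s$ count the sample sites that take their sign from $s$. With probability at least $1/2$, independently of $\ell_s$, no earlier interval covers $s$. Hence $\mathbb Ea_s^2\ge\mathbb E\ell_s^2/2\gtrsim\log m$ for $1\le s\le m/2$.

The $a_s$ have size and range of dependence $O(m^{1/8})$, so $\operatorname{Var}(\sum a_s^2)\lesssim m^{13/8}$. Therefore $\sum a_s^2\gtrsim m\log m$ with probability at least $1/2$. Conditionally on such lengths, the Berry–Esseen theorem applies to $\sum_{t\le m}Z_t$ with error $O(m^{-3/8})=o(\delta)$. This gives $\Phi^*\gtrsim M\sqrt{\log m\,\log(1/\delta)/m}$.

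*The term $\Gamma$.* Let $x_k=\min\{m/2,\ \beta_0k^{-r}/(2\lambda)\}$. Put $\ell_k=\lfloor x_k\rfloor$ if $x_k\ge k+1$, and $\ell_k=0$ otherwise. In Lemma 13, give active starts the lengths $(\ell_k)$ and all other starts the lengths zero. Then $\beta(k)\le2\lambda\ell_k\le\beta_0k^{-r}$.

For each $k$, either $\ell_k\ge x_k/2$, or $x_k\lesssim\min(m,k,mk^{-r}/\delta)\le\min(m,k_\delta)$. On $\mathcal E$, inequality (10) therefore gives
$$\Phi\ge c\,\gamma\Big(1+\sum_{1\le k<\lfloor M/\gamma\rfloor}\min(1,k^{-r}/\delta)\Big)-CM\min(1,k_\delta/m).$$
Splitting the sum at $k=\delta^{-1/r}$ shows that the first term has order $\min(M,\Gamma)$ in all three ranges of $r$. By (11), the subtracted term is $O(\Phi^*)$. Hence $\Phi^*\gtrsim\min(M,\Gamma)$. ∎

Lastly, we show that β-mixing cannot be replaced by α-mixing. Recall that $\alpha(k)$ is the supremum of $|\Pr[A\cap B]-\Pr[A]\Pr[B]|$ over events $A$ determined by $(Z_t)_{t\le0}$ and $B$ determined by $(Z_t)_{t\ge k}$. Markov chains separating the two notions are classical (see Bradley, 2005), and one such chain suffices.

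**Proposition 16.** *For every $\varrho\in(0,1)$, there is a stationary Markov chain with $\alpha(k)\le\varrho^k$ on which algorithm (9), with $\gamma=M/m$, has $\Phi=M$ almost surely for every $m$.*

**Proof.** Let the coordinates evolve independently. At each step, a coordinate keeps its value with probability $\varrho$ and is otherwise redrawn uniformly. The $k$-step operator of one coordinate has norm $\varrho^k$ on centered $L^2$ functions, and so does the tensor product of these operators. The Markov property gives $\alpha(k)\le\varrho^k$.

There are infinitely many coordinates, so any two sample points almost surely agree in one of them. Thus $\kappa(S,Z_i)=m$ for every $i$. The empirical cost is $0$, while the risk is $M$. ∎

## 5. Conclusion

Summability of the β-mixing rate is the exact condition under which all stable algorithms keep their i.i.d. rate. Under algebraic mixing, Theorem 15 gives the worst-case gap for all sample sizes and stability coefficients and all $\delta\le1/16$.

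We have not optimized the dependence of the constants on $p$ and $r$. Our results therefore do not identify the optimal dependence on $\delta$ under exponential mixing. The proof also uses stationarity, since Lemma 8 requires the same centered cost at every test site. The sharp bounds for exponentially mixing and for non-stationary sequences remain open here.
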